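# A strongly polynomial method for absolute value equations that are contractive in a non-Euclidean $p$-norm

Claude

*Autonomous unpublished manuscript*

**Abstract** Fix a rational $p\in(1,\infty)$, $p\ne2$. We show that if $A^{-1}B$ is a contraction in a $p$-norm with given weights, then the absolute value equation $Ax+B|x|=b$ can be solved exactly in strongly polynomial time. The bound on the number of operations is independent of the contraction factor. The method follows a smoothing path which, in logarithmic coordinates, consists of $O(n^2)$ nearly straight pieces. For $p=2$ the path may need exponentially many such pieces.

## 1 Introduction

We consider the absolute value equation

$$Ax+B|x|=b \tag{1}$$

with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$; see Hladík et al. [11] for a survey. For nonsingular $A$ it is the fixed point problem

$$x=C|x|+a,\qquad C=-A^{-1}B,\quad a=A^{-1}b. \tag{2}$$

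Rohn, Hooshyarbakhsh and Farhadsefat [18] proved that fixed point iteration converges to the unique solution when $\varrho(|C|)<1$. For $B=-I$ they compared this condition with the condition $\sigma_{\max}(C)<1$ of Mangasarian and Meyer [13]. Both are instances of

$$\|C\|_{p,w}<1, \tag{3}$$

where the operator norm is induced by $\|x\|_{p,w}=(\sum_i w_i|x_i|^p)^{1/p}$, $w>0$. Griewank et al. [10] call such equations smoothly dominant.

The iteration can be arbitrarily slow when the norm is close to 1. We ask whether (3) nevertheless allows the exact solution to be computed in a number of operations polynomial in $n$ alone.

The finite methods analysed so far under a norm condition use a margin. Generalized Newton iteration terminates if $\|C\|_p<1/3$ [10]. Signed Gaussian elimination works if $\|C\|_\infty<1/2$ and in several related cases (Radons [16], Radons and Rump [17]). Chen and Xia [5] need at most $n\,2^{1+4r/(1-r)^2}$ sign flips if $\|C\|_\infty\le r<1$. Without a margin, algorithms polynomial in the bit length are known under the two conditions above [11, Sect. 2.4.2]. Fixed points of general $p$-norm contractions can now also be approximated in polynomial time (Daskalakis, Farina and Zhang [7], Fan and Kim [9]). In these results the operation count grows with the bit length or the required accuracy.

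In Theorem 2 we answer the question affirmatively for every fixed rational $p\in(1,\infty)$, $p\neq2$, when $w$ is given. The reason is Theorem 1, by which a smoothing path adapted to the norm has only $O(n^2)$ nearly straight pieces. Theorem 3 gives explicit conditions under which the method applies, and Theorem 4 shows that Theorem 1 fails exponentially for $p=2$. A strongly polynomial algorithm for linear programming has recently been announced (see [20], where it is attributed to OpenAI). We do not use it.

Lemmas 1 and 2 are $p$-norm versions of standard estimates for monotone complementarity problems [12]. Crossing a straight part of a central path in one step is an idea of Vavasis and Ye [19], developed in [2,6]. The main new ingredient is the rigidity statement of Sect. 3. It was suggested by Andô's theorem [3] that contractive projections in $L_p$ have a very special form when $p\ne2$. Its proof uses randomization in the manner of Marcinkiewicz and Zygmund [14].

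## 2 Smoothing path

Let $p\in(1,\infty)$ be fixed, $q=p/(p-1)$ and $n\ge2$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $p$. Products and quotients of vectors are entrywise, $e$ is the vector of ones, and $e_j$ is the $j$th unit vector.

In Sects. 2–5 we assume (3). After the substitution $x_i\mapsto w_i^{1/p}x_i$ we may take $w=e$. The arithmetic of this substitution is treated at the end of Sect. 5.

We work with vectors $P=(y,z)\in\mathbb R^{2n}$, where $y-z$ stands for $x$ and $y+z$ for $|x|$. The $2n$ entries $P_v$ are called *variables*. The variables $y_k$ and $z_k$ are *partners* and form the $k$th *pair*. Put

$$\mathcal A=\{(y,z): y-z=C(y+z)+a\},\qquad \mathcal L=\{(y,z): y-z=C(y+z)\}.$$

The positive and negative parts of the solution $x^*$ of (2) form a point $P^*=(y^*,z^*)\in\mathcal A$. For scalars $y,z$ define

$$G(y,z)=|y+z|^p-|y-z|^p,\qquad g(y,z)=yz\,(|y|+|z|)^{p-2},$$

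with $g(0,0)=0$. We write $G_k(P)$ and $g_k(P)$ for their values at the $k$th pair. Both functions are odd in each argument, and are positive and increasing in each argument for $y,z>0$. For $y\ge z\ge0$ both are $\asymp y^{p-1}z$, so $|G|\asymp|g|$. Condition (3) gives

$$\sum_k G_k(d)\ge0\qquad(d\in\mathcal L). \tag{4}$$

Directly from the definition, for $y,z>0$ and real $\xi,\omega$,

$$\frac{|g(y\xi,z\omega)|}{g(y,z)}\ \text{ lies between }\ |\xi|^{p-1}|\omega|\ \text{ and }\ |\xi|\,|\omega|^{p-1}. \tag{5}$$

A vector $P>0$ is *balanced at* $t>0$ if $g_k(P)\asymp t^p$ for all $k$.

**Lemma 1** *Let $(y,z)$ be balanced at $t$, and let $\mu_k,\nu_k\asymp1$. For each $\eta\in\mathbb R^n$ the system*

$$(y\xi,z\omega)\in\mathcal L,\qquad \mu\xi+\nu\omega=\eta \tag{6}$$

*has a unique solution, and $\|\xi\|_p+\|\omega\|_p\lesssim\|\eta\|_p$.*

*Proof* For a solution put $d=(y\xi,z\omega)$ and $m_k=\max\{|\xi_k|,|\omega_k|\}$. If $m_k$ exceeds a large constant times $|\eta_k|$, then $\xi_k$ and $\omega_k$ have opposite signs and comparable moduli, so $G_k(d)\lesssim-t^pm_k^p$ by (5). Otherwise $G_k(d)\lesssim t^p|\eta_k|^p$. Now (4) gives $\sum m_k^p\lesssim\sum|\eta_k|^p$. This proves the estimate and uniqueness. Existence follows because $\dim\mathcal L=n$. $\square$

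**Lemma 2** *Let $P\in\mathcal A$ be balanced at $t$. If $P'\in\mathcal A$, $P'\ge0$ and $g_k(P')\lesssim t^p$ for all $k$, then $P'\le n^{O(1)}P$.*

*Proof* Let $d=P'-P$. If the entries of the $k$th pair of $d$ are both nonnegative, then $G_k(d)\le G_k(P')$. If both are nonpositive, then $G_k(d)\le G_k(P)$. Otherwise $G_k(d)\le0$. Thus $G_k(d)\lesssim t^p$ for all $k$, and (4) yields $G_k(d)\gtrsim-nt^p$.

Write the $k$th pair of $P'$ as $(y_k\xi,z_k\omega)$. If $\xi$ exceeds a large constant, (5) forces $\omega\le1/2$, and then $G_k(d)\lesssim-\xi^{\min\{1,p-1\}}t^p$. Hence $\xi\le n^{O(1)}$. The same argument applies to $\omega$. $\square$

The curve $g(y,z)=t^p$, $y,z>0$, is the graph of a decreasing bijection of $(0,\infty)$. It can therefore be written as $y+z=\varphi_t(y-z)$, with $\varphi_t$ being 1-Lipschitz on $\mathbb R$. For $p=2$ this is the smoothing $\varphi_t(x)=\sqrt{x^2+4t^2}$ of $|x|$, as in Caccetta, Qu and Zhou [4].

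By Banach's theorem, $x=C\varphi_t(x)+a$ has a unique solution. So for each *time* $s\in\mathbb R$ there is a unique positive $P(s)\in\mathcal A$ with

$$g_k(P(s))=t^p\quad(k=1,\dots,n),\qquad t=\exp(-s).$$

We call $s\mapsto P(s)$ the *path*. Unless stated otherwise, $\mu,\nu$ will be the logarithmic derivatives of $g$,

$$\mu_k=1+(p-2)\frac{y_k}{y_k+z_k},\qquad \nu_k=1+(p-2)\frac{z_k}{y_k+z_k}.$$

They lie between $1$ and $p-1$, and $\mu_k+\nu_k=p$. By Lemma 1 and the implicit function theorem, the path is smooth.

## 3 Rigidity

For $d=(y,z)$ write $|d|_k=|y_k|+|z_k|=\max\{|y_k+z_k|,|y_k-z_k|\}$. Fix $i\ne j$ and $\varepsilon\in(0,1]$. We call $d\in\mathcal L$ an *$\varepsilon$-transfer from $j$ to $i$* if

$$G_j(d)\le1,\qquad G_i(d)\le-\varepsilon,\qquad G_k(d)\le0\quad(k\ne j).$$

Thus only the $j$th term of (4) is positive, and the $i$th term absorbs at least the fraction $\varepsilon$ of it.

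**Lemma 3** *Let $p<2$. There are $\kappa,\lambda>0$ such that every $\varepsilon$-transfer $d$ from $j$ to $i$ satisfies*

$$\kappa\le|d|_j\le(2/\varepsilon)^{O(1)}\kappa\qquad\text{or}\qquad \lambda/2\le|d|_j/|d|_i\le2\lambda .$$

*Proof* (a) Let $\sigma',\sigma''$ be independent uniform random signs, and put

$$\Phi(r,r',r'')=\mathbb E\,|r+X|^p,\qquad X=\sigma'r'+\sigma''r''.$$

The function $\Phi$ is symmetric and is even in each argument. For $r>0$, symmetry of $X$ gives

$$\frac{\partial\Phi}{\partial(r^p)}=\frac{p-1}{2r^{p-1}}\;\mathbb E\int_{X-r}^{X+r}|\tau|^{p-2}\,d\tau .$$

Since $p<2$, the integral is largest at $X=0$, where it equals $2r^{p-1}/(p-1)$. Consequently, for $r',r''\ge0$, this derivative

- always lies in $[0,1]$;
- is at least $1/2$ if $r'=r''$, because then $X=0$ with probability at least $1/2$;
- is at most $(2r/\Delta)^{2-p}$ if $\Delta=|r'-r''|\ge2r$, because $|X|\ge\Delta$.

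(b) Put $\ell(d)=\sum_k\max\{G_k(d),0\}$ and $K=2(4/\varepsilon)^{1/(2-p)}$. Let $d$ be a transfer, and let $d',d''\in\mathcal L$ satisfy $|d'|_i=|d''|_i$ and $\ell(d')+\ell(d'')\le\varepsilon/4$. We claim that

$$\Delta:=\big|\,|d'|_j-|d''|_j\big|\le K|d|_j. \tag{7}$$

Write $u=y+z$ and $x=y-z$ for $d$, and use the same notation with primes for $d',d''$. Applying (4) to $d+\sigma'd'+\sigma''d''$ and taking expectations, we get

$$\sum_k\big(\Phi(u_k,u_k',u_k'')-\Phi(x_k,x_k',x_k'')\big)\ge0 .$$

Replace the last two arguments of each $\Phi$ by $|d'|_k$ and $|d''|_k$. By the first property in (a), the terms with $u$ do not decrease, and the terms with $x$ increase in total by at most $\ell(d')+\ell(d'')$. Hence

$$\sum_k\big(\Phi(u_k,|d'|_k,|d''|_k)-\Phi(x_k,|d'|_k,|d''|_k)\big)\ge-\varepsilon/4 .$$

The summands with $k\ne j$ are nonpositive. By the second property, the $i$th summand is at most $G_i(d)/2\le-\varepsilon/2$. So the $j$th summand is at least $\varepsilon/4$. If $\Delta\ge2|d|_j$, the third property bounds this summand by $(2|d|_j/\Delta)^{2-p}$, which gives (7). If $\Delta<2|d|_j$, then (7) is trivial.

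(c) We may assume that transfers exist. Let $\kappa$ be the infimum of $|d|_j$ over all of them. It is positive, since $|d|_j^p\ge G_j(d)\ge\varepsilon$ by (4). Put $\theta=(\varepsilon/8)^{1/p}$.

Consider two transfers $d^1,d^2$ with $|d^1|_j,|d^2|_j\ge2K\kappa/\theta$, numbered so that $|d^1|_i\le|d^2|_i$. Apply (7) to

$$d'=\theta d^1,\qquad d''=\theta\,\frac{|d^1|_i}{|d^2|_i}\,d^2 .$$

Taking the infimum over $d$ and dividing by $\theta|d^1|_j$, we obtain

$$\left|1-\frac{|d^2|_j/|d^2|_i}{|d^1|_j/|d^1|_i}\right|\le\frac12 .$$

So the ratios $|d|_j/|d|_i$ of any two such transfers agree within a factor 2. We take one of them, if there is any, as $\lambda$. $\square$

At the point $P(s)=(y,z)$, let $\Pi_{ij}(s)$ be the entry $\xi_i$ of the solution of (6) with $\eta=e_j$, and put

$$F_k(s)=\log\frac{y_k+z_k}{t}.$$

By Lemma 1, $|\Pi_{ij}|\lesssim1$.

**Lemma 4** *Let $p\ne2$, $i\ne j$ and $\varepsilon\in(0,1]$. There are real numbers $\kappa',\lambda'$, independent of $s$, such that whenever $|\Pi_{ij}(s)|\ge\varepsilon$, at least one of*

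$$F_j(s)-\kappa',\qquad F_i(s)-\kappa',\qquad F_i(s)-F_j(s)-\lambda'$$

*has modulus $O(\log(2/\varepsilon))$.*

*Proof* Put $Y=y/(t\mu)$ and $Z=z/(t\nu)$. Then $(Y,Z)$ is balanced at 1, and $\log(Y_k+Z_k)=F_k+O(1)$. After renaming $(\mu\xi,\nu\omega)$ as $(\xi,\omega)$, we have

$$d=(Y\xi,Z\omega)\in\mathcal L,\qquad \xi+\omega=e_j,\qquad|\xi_i|\gtrsim\varepsilon,$$

and $\xi,\omega$ are bounded.

(a) Let $p<2$. We have $G_k(d)\le0$ for $k\ne j$, and (5) gives $G_i(d)\lesssim-\varepsilon^p$ and $G_j(d)\lesssim1$. Thus a fixed multiple of $d$ is an $\varepsilon'$-transfer, with $\varepsilon'\asymp\varepsilon^p$ independent of $s$. By (4), $G_j(d)\gtrsim\varepsilon^p$, so (5) gives $|\xi_j|,|\omega_j|\ge(\varepsilon/2)^{O(1)}$. Therefore

$$\log|d|_k=\log(Y_k+Z_k)+O(\log(2/\varepsilon))\qquad(k=i,j),$$

and Lemma 3 gives the assertion.

(b) Let $p>2$. Then $q<2$ and $\|C^T\|_q<1$. Let $\tilde{\mathcal L}$ and $\tilde g$ be defined from $C^T$ and $q$, and put $(\tilde Y,\tilde Z)=(1/Z,1/Y)$. We have

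$$\tilde g(\tilde Y_k,\tilde Z_k)=g(Y_k,Z_k)^{1-q}\asymp1,\qquad \tilde Y_k+\tilde Z_k\asymp(Y_k+Z_k)^{p-1}.$$

By Lemma 1 there are bounded $\tilde\xi,\tilde\omega$ with $(\tilde Y\tilde\xi,\tilde Z\tilde\omega)\in\tilde{\mathcal L}$ and $\tilde\xi+\tilde\omega=e_i$.

Any $(y,z)\in\mathcal L$ and $(\tilde y,\tilde z)\in\tilde{\mathcal L}$ satisfy $(\tilde y+\tilde z)^T(y-z)=(\tilde y-\tilde z)^T(y+z)$, that is, $\tilde z^Ty=\tilde y^Tz$. For our two vectors this reads $\tilde\omega^T\xi=\tilde\xi^T\omega$. Adding $\tilde\xi^T\xi$ to both sides gives $\xi_i=\tilde\xi_j$. So $|\tilde\xi_j|\gtrsim\varepsilon$, and the argument of (a) applies to $\tilde{\mathcal L}$ with $i$ and $j$ interchanged. Since $\log(\tilde Y_k+\tilde Z_k)=(p-1)F_k+O(1)$, the assertion follows. $\square$

## 4 Shape of the path

A *pattern* is a vector $\alpha\in\mathbb R^{2n}$ each of whose pairs is one of

$$(1,1),\qquad(0,p),\quad(q,0),\qquad(p,0),\quad(0,q).$$

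We call $y_k$ a *leading* variable in the second and third cases, and $z_k$ a leading variable in the last two.

**Theorem 1** *Let $p\in(1,\infty)$, $p\ne2$, and let* (3) *hold. The real line can be divided into $O(n^2)$ intervals, called pieces, each of which has a pattern $\alpha$ such that*

$$\big|\log P_v(s')-\log P_v(s)+\alpha_v(s'-s)\big|\le n^{-2}|s'-s|+O(n\log n) \tag{8}$$

*for all variables $v$ and all $s,s'$ in the piece. Throughout the piece, each leading variable is at least as large as its partner.*

*Proof* (a) From $g_k(P(s))=t^p$ we have

$$\log\max\{y_k,z_k\}=F_k-s+O(1),\qquad \log\min\{y_k,z_k\}=(1-p)F_k-s+O(1). \tag{9}$$

For $s\le s'$, Lemma 2 gives $P(s')\le n^{O(1)}P(s)$. Hence

$$(1-q)(s'-s)-O(\log n)\le F_k(s')-F_k(s)\le(s'-s)+O(\log n). \tag{10}$$

(b) Let $\xi=-\frac{d}{ds}\log y$ and $\omega=-\frac{d}{ds}\log z$. These vectors solve (6) with right-hand side $pe$. Since $P(s)-P^*\in\mathcal L$, the vectors $\xi-e+y^*/y$ and $\omega-e+z^*/z$ solve (6) with

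$$\eta=\mu\,y^*/y+\nu\,z^*/z .$$

By Lemma 2, $0\le\eta_j\le n^{O(1)}$. The derivative $F_i'$ is a convex combination of $1-\xi_i$ and $1-\omega_i=-(\mu_i/\nu_i)(1-\xi_i)$. Therefore

$$|F_i'|\lesssim\eta_i+\sum_{j\ne i}|\Pi_{ij}|\,\eta_j. \tag{11}$$

Put $\gamma=n^{-2}/p$ and $\varepsilon=n^{-K}$, with $K$ a large constant. If $|F_i'(s)|>\gamma$, then by (11) either $\eta_i\ge\varepsilon$, or some $j\ne i$ has both $\eta_j\ge\varepsilon$ and $|\Pi_{ij}|\ge\varepsilon$.

Whenever $\eta_j\ge\varepsilon$, we have $x_j^*\ne0$, and one of $y_j,z_j$ is within a factor $n^{O(1)}$ of $|x_j^*|$. By (9), $F_j(s)$ is then within $O(\log n)$ of one of the two fixed lines

$$s+\log|x_j^*|,\qquad(1-q)(s+\log|x_j^*|).$$

Now fix $i$ and combine this with Lemma 4. Its first alternative determines $s$ up to $O(\log n)$, for each of the two lines. Its other two alternatives place $F_i(s)$ near a fixed line. We obtain a number $W=O(\log n)$, a family of $O(n)$ *exceptional* intervals of length $O(\log n)$, and $O(n)$ lines with slopes in $\{0,1,1-q\}$, such that $|F_i'(s)|\le\gamma$ unless $s$ is exceptional or $F_i(s)$ is within $W$ of one of the lines.

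(c) For each of these lines with nonzero slope, let $J$ be the convex hull of the set of times at which $F_i$ is within $W$ of it. The slope is one of the two extreme slopes in (10). So the difference between $F_i$ and the line is monotone up to $O(\log n)$, and hence it is $O(\log n)$ on all of $J$.

The times in $J$ with $y_i=z_i$ have $F_i=O(1)$, so they lie in an interval of length $O(\log n)$. We declare this interval exceptional too. On each remaining part of $J$ the larger of $y_i,z_i$ stays the same variable. By (9), the estimate (8) holds there for the larger and the smaller variable, with exponents $(0,p)$ if the slope is $1$ and $(q,0)$ if it is $1-q$.

(d) Cut the real line at the endpoints of all intervals $J$ and all exceptional intervals. Let $[s,s']$ meet none of these intervals. The interval $F_i([s,s'])$ is covered by $O(n)$ intervals of length $2W$, which come from the horizontal lines, and by the image of a subset of $[s,s']$ on which $|F_i'|\le\gamma$. Comparing measures gives

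$$|F_i(s')-F_i(s)|\le\gamma|s'-s|+O(n\log n). \tag{12}$$

By (10), this also holds within an exceptional interval.

If $y_i,z_i$ are ordered in the same way at $s$ and $s'$, then (9) and (12) give (8) with exponents $(1,1)$. Otherwise we split $[s,s']$ at a time where $y_i=z_i$ and add the two estimates. The estimates extend to endpoints by continuity.

Each index $i$ has required $O(n)$ cuts, and all the cuts together give the pieces. $\square$

## 5 Iterative method under the $p$-norm condition

An algorithm is *strongly polynomial* if it uses a number of arithmetic operations $(+,-,\times,/)$ and comparisons polynomial in $n$, and if for rational data all intermediate numbers have polynomial bit length.

**Theorem 2** *Fix a rational $p\in(1,\infty)$, $p\ne2$. There is a deterministic strongly polynomial algorithm which, given $A,B,b$ and $w>0$ such that $A$ is nonsingular and $\|A^{-1}B\|_{p,w}<1$, computes the exact solution of* (1). *It uses $O(n^{11}\log n)$ operations, also for real data.*

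*Proof* We may assume that $n$ exceeds any given constant depending on $p$, since otherwise we can try all sign vectors. Steps (a)–(f) describe the method and count its iterations. Steps (g) and (h) implement it without extracting roots.

(a) *Iterates.* Put $\delta=n^{-3}$. A vector $P>0$ has *error* at most $\delta'$ if $P\zeta\in\mathcal A$ for some $\zeta$ with $\|\zeta-e\|_\infty\le\delta'$. We call $(P,t)$ an *iterate* if $P$ has error at most $5\delta$ and all ratios $g_k(P)/t^p$ lie in $[3^{-p-1},3^{p+1}]$. It is *centred* if the error is at most $\delta$ and the ratios lie in $[1/2,2]$.

Its time is $s=-\log t$. Lemma 2, applied in both directions to $P\zeta$ and $P(s)$, gives

$$\log P_v=\log P_v(s)+O(\log n). \tag{13}$$

(b) *Halving and doubling.* Let $(P,t)$ be an iterate and $t'\in\{t/2,2t\}$. Put $r_k=\log(g_k(P)/t'^p)$. Choose $\eta_k=\pm n^{-2}$, with sign opposite to that of $r_k$ whenever $|r_k|\ge n^{-2}$, and solve

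$$\big(y(e+\xi),\,z(e+\omega)\big)\in\mathcal A,\qquad\mu\xi+\nu\omega=\eta. \tag{14}$$

After subtracting $P\zeta$, Lemma 1 shows that the solution is unique and has entries $O(n^{1/p-2})$. A *Newton step* multiplies the variables by binary fractions with $O(\log n)$ digits that are within $\delta/2$ of $1+\xi_k$ and $1+\omega_k$.

The new error is at most $\delta$, and $r_k$ changes by

$$\eta_k+O(n^{2/p-4}+\delta)=\eta_k+o(n^{-2}).$$

So the new $|r_k|$ is at most $\max\{|r_k|-n^{-2}/2,\ 3n^{-2}\}$. After $O(n^2)$ Newton steps we have a centred iterate with parameter $t'$.

(c) *Tableaux.* The matrix $E=[\,-a,\ I-C,\ -I-C\,]$ has rank $n$. Index its columns by $0$ and by the variables, and set $P_0=\zeta_0=1$ and $\alpha_0=0$. A *basis* is a set $N$ of $n$ independent columns. It describes the kernel of $E$ by equations $X_v=\sum_{u\notin N}T_{vu}X_u$, $v\in N$. With the *scaled entries* $S_{vu}=T_{vu}P_u/P_v$, the condition $P\zeta\in\mathcal A$ becomes

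$$\zeta_v=\sum_{u\notin N}S_{vu}\zeta_u\qquad(v\in N). \tag{15}$$

We can find a basis with $|S_{vu}|\le2^n$ in $O(n^3)$ operations. In Gaussian elimination, choose in each successive row the pivot $v$ that maximizes $P_v$ times the modulus of the entry. After scaling the columns by $P$ and dividing each row by its pivot, all entries have modulus at most 1. Back substitution gives the bound.

Define the *volume* of $N$ at $P$ as $|\det E_N|\prod_{v\in N}P_v$. The ratio of the volume of another basis to that of $N$ is the modulus of a minor of $S$. For the basis obtained by exchanging $v$ for $u$, this ratio is $|S_{vu}|$.

Put $\beta=n^{-K_1}$, with $K_1$ a large integer constant. Given $N$, a pattern $\alpha$ *fits* $P$ if

- $|S_{vu}|\le\beta$ whenever $\alpha_u\ne\alpha_v$, and
- each leading variable is at least as large as its partner.

It *fits loosely* if these scaled entries have modulus at most $2\beta$ and each leading variable is at least half its partner.

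(d) *Long steps.* Let $\alpha$ fit a centred iterate $(P,t)$. Choose numbers $c_v>0$ with $|c_vt^{\alpha_v}/P_v-1|\le\delta$, as specified in (g), and set $c_0=1$. Put

$$Q_v(\tau)=c_v\tau^{\alpha_v}.$$

Keep the basis $N$, and let $\mathcal I$ be the set of $\tau>0$ for which $\alpha$ fits $Q(\tau)$ loosely. It is defined by monomial inequalities, so it is an interval. It is closed in $(0,\infty)$ and contains $t$. We claim that $(Q(\tau),\tau)$ is an iterate with error at most $4\delta$ for every $\tau\in\mathcal I$.

There is $\zeta$ with $Q(t)\zeta\in\mathcal A$ and $\|\zeta-e\|_\infty\le3\delta$. In passing from $t$ to $\tau$, the scaled entries with $\alpha_u=\alpha_v$ stay the same, and the others change by at most $4\beta$. Recompute the entries of $\zeta$ on $N$ from (15), and divide the vector by its new entry $0$. This changes $\zeta$ by $O(n\beta)$ and proves the error bound.

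For a pair with exponents $(1,1)$, the ratio $g_k(Q(\tau))/\tau^p$ is constant. For a pair in which, say, $y_k$ leads, it is a constant times $(1+z_k/y_k)^{p-2}$, where $z_k/y_k\le2$. So it varies by a factor of at most $3^{|p-2|}$. At $\tau=t$ it lies in $[1/3,3]$, and the claim follows.

(e) *Rounds.* Put $H=K_2n\lceil\log_2n\rceil$, with $K_2$ a large integer constant. The *forward method* repeats the following round.

1. Halve $t$ by (b), $H$ times, passing from $P^{\rm old}$ to $P$.
2. Let $\alpha_v$ be an element of $\{0,1,p,q\}$ nearest to $H^{-1}\log_2(P_v^{\rm old}/P_v)$, and compute a basis as in (c). If $\alpha$ is not a pattern that fits $P$, end the round.
3. Otherwise form $Q$ and $\mathcal I$. If $\inf\mathcal I=0$, stop the method. If not, move to $(Q(\tau),\tau)$ with $\tau=\min\mathcal I$.

The *backward method* doubles $t$, uses $P_v/P_v^{\rm old}$ in step 2, and moves to $\max\mathcal I$. It stops if $\mathcal I$ is unbounded. We show that either method stops within $O(n^5)$ rounds.

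Consider a piece from Theorem 1, with pattern $\alpha$, and let $D$ be a common denominator of $p$ and $q$. The sums $\alpha(N)=\sum_{v\in N}\alpha_v$ over bases take $O(n)$ values, all multiples of $1/D$. For each value $h$, let $m_h(s)$ be the logarithm of the largest volume at $P(s)$ of a basis with $\alpha(N)=h$. By (8), on the piece,

$$|m_h(s')-m_h(s)+h(s'-s)|\le|s'-s|/n+O(n^2\log n).$$

Put $\Lambda=K_3n^2$, with $K_3$ a large constant. For $h\ne h'$ and $n\ge4D$, the times in the piece with $|m_h-m_{h'}|\le\Lambda$ therefore lie in an interval of length $O(n^2\log n)$. By (8), so do the times in the piece at which a given leading variable is at most $\exp(\Lambda)$ times its partner.

Call all these intervals *slow*, together with the intervals of radius $H$ about the endpoints of pieces. There are $O(n^4)$ slow intervals, each of length $O(n^2\log n)$.

*Suppose that the time of an iterate is not slow, and that $N$ is a basis with scaled entries of modulus at most $2^{n+1}$. Then the pattern of the current piece fits the iterate.* The condition on leading variables follows from (13). Assume that $|S_{vu}|>\beta$ with $\alpha_u\ne\alpha_v$. Then $N$ and the basis obtained by exchanging $v$ for $u$ have different sums $h,h'$. Both have volume within a factor $2^{O(n^2)}$ of the largest volume at the iterate. By (13) the same holds at $P(s)$. Thus $|m_h(s)-m_{h'}(s)|\le\Lambda$, a contradiction.

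Now consider a round whose step 1 ends at a time $s$ that is not slow. The whole of step 1 took place in one piece. By (8), (13) and the choice of $H$, step 2 finds the pattern of this piece. The pattern fits, so step 3 is executed.

If the method does not stop, one of the loose inequalities is an equality at the new iterate, so the pattern does not fit there. The scaled entries still have modulus at most $2^{n+1}$. Hence the new time is slow or lies outside the piece. The round has therefore left the connected component of non-slow times that contains $s$. Time moves monotonically, so there are $O(n^4)$ such rounds.

In all other rounds, step 1 ends in a slow interval. These times are at least $H\log2$ apart, so each slow interval accounts for $O(n)$ rounds. This proves the bound $O(n^5)$.

(f) *Start and finish.* If $a=0$, then $x^*=0$. Otherwise we use two phases, as is customary in path following [15].

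In the original, unscaled variables take

$$y=e,\qquad z_k=\frac{\min_iw_i}{w_k},\qquad t^p=\min_iw_i,\qquad a'=y-z-C(y+z).$$

After scaling, $g_k/t^p=(1+z_k)^{p-2}$ with these $z_k\le1$. So this is an iterate, with error zero, for the equation with $a'$ in place of $a$. Run the backward method on that equation.

Along its path, $x/t$ solves $X=C\varphi_1(X)+a'/t$. Hence $P(s)/t$ tends to a positive vector as $t\to\infty$. When the method stops, (13) holds for $Q(\tau)$ with arbitrarily large $\tau$, which forces $\alpha_v=1$ for every variable. Thus $Q(\tau)=\tau c$. Dividing by $\tau$ and passing to a subsequence, we get $c\zeta\in\mathcal L$ for some $\zeta$ with $\|\zeta-e\|_\infty\le4\delta$.

For the true right-hand side, $\tau c\zeta+(a/2,-a/2)\in\mathcal A$. So $(\tau c,\tau)$ is an iterate for

$$\tau=\frac{\|a\|_\infty}{\delta\min_vc_v}.$$

Run the forward method from it. When it stops, Lemma 2 gives $P^*\le n^{O(1)}Q(\tau)$ for arbitrarily small $\tau$. Hence $P_v^*=0$ whenever $\alpha_v>0$, and each pair contains such a variable. We therefore know a diagonal sign matrix $\Sigma$ with $|x^*|=\Sigma x^*$. We compute $x^*=(I-C\Sigma)^{-1}a$ from the original data.

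(g) *Choice of $c_v$.* By a *monomial* we mean a product of $O(n)$ powers of nonzero numbers $|T_{vu}|$, with exponents from a finite set of rationals depending only on $p$. In the situation of step 3, we find for each variable a monomial $M_v$ that is within a factor $2^{O(n^2)}$ of $P_v/t^{\alpha_v}$.

Join the indices $u$ and $v$ by an edge if $|S_{vu}|>\beta$. The pattern is constant on each component of this graph. Within a component, each ratio $P_v/P_u$ is within a factor $2^{O(n^2)}$ of a monomial, obtained by multiplying along a connecting path. This settles the component $\Gamma_0$ of the index 0.

Every other component $\Gamma$ contains a variable whose partner lies in $\Gamma\cup\Gamma_0$. Suppose that it does not. Put $L=\beta^{-1/2}$, and let $\chi$ equal $-L$ on $\Gamma$, $0$ on $\Gamma_0$, and $1$ elsewhere. Take $\zeta$ with $P\zeta\in\mathcal A$ and $\|\zeta-e\|_\infty\le\delta$. The vector $\chi\zeta$ satisfies (15) up to $O(nL\beta)=o(1)$. Correct its entries on $N$, and then subtract a multiple $o(1)$ of $\zeta$ to make the entry 0 vanish. This gives $\zeta'=\chi\zeta+o(1)$ with $P\zeta'\in\mathcal L$.

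On a pair meeting $\Gamma$, the entries of $\zeta'$ are $-L(1+o(1))$ and $1+o(1)$. By (5), $G_k(P\zeta')\lesssim-L^{\min\{1,p-1\}}t^p$ there. On all other pairs $G_k(P\zeta')\lesssim t^p$. For large $K_1$ this contradicts (4).

So let $v\in\Gamma$ have its partner $v'$ in $\Gamma\cup\Gamma_0$. We use the relation

$$\max\{P_v,P_{v'}\}^{p-1}\min\{P_v,P_{v'}\}\asymp t^p .$$

- If $v'\in\Gamma$, then $\alpha_v=\alpha_{v'}=1$. We get $P_v/t\asymp(P_v/P_{v'})^{1/p}$ if $P_v\ge P_{v'}$, and $P_v/t\asymp(P_v/P_{v'})^{1/q}$ otherwise.
- If $v'\in\Gamma_0$, then $\alpha_{v'}=0$. Either $\alpha_v=q$ and $v$ leads, so that $P_v/t^q\asymp P_{v'}^{1-q}$, or $\alpha_v=p$ and $v'$ leads, so that $P_v/t^p\asymp P_{v'}^{1-p}$.

In each case we obtain $M_v$, and the ratios within $\Gamma$ give the monomials for its other variables. We let $c_v$ be $M_v$ times a binary fraction with $O(n^2)$ digits, found by bisection.

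(h) *Arithmetic.* Each tableau is computed from the original data. The initial substitution only multiplies $T_{vu}$ by at most two factors $w_k^{\pm1/p}$. Thus a fixed integer power of each $|T_{vu}|$, and of each $c_v$, is a rational expression in the data. A finite positive endpoint of $\mathcal I$ solves an equation of the form

$$\tau^{\alpha_u-\alpha_v}=\frac{2\beta c_v}{c_u|T_{vu}|}\qquad\text{or}\qquad\tau^{\alpha_u-\alpha_v}=\frac{c_v}{2c_u}.$$

So there is an integer $m$, depending only on $p$, such that $\tau^m$ and $Q_v(\tau)^m$ are rational expressions in the data. The same holds for the two starting iterates.

These expressions involve only the data, one tableau and binary fractions with $O(n^2)$ digits. In particular, neither the order of the roots nor the bit length accumulates from one long step to the next. Between long steps the numbers are only multiplied by polynomially many short binary fractions.

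We store $t$ and the variables through their $m$th powers. Multiplying and dividing such numbers, or comparing their fixed rational powers, costs $O(1)$ operations. This suffices for choosing pivots, for step 2, and for finding $\mathcal I$. With $O(n)$ comparisons, bisection approximates each of

$$S_{vu},\qquad \frac{\min\{y_k,z_k\}}{\max\{y_k,z_k\}},\qquad \frac{\max\{y_k,z_k\}^{p-1}\min\{y_k,z_k\}}{t'^p}$$

to any absolute accuracy $n^{-O(1)}$. The last two quantities give approximations of $\mu_k,\nu_k$ and an admissible choice of $\eta_k$.

We solve (14) as a square system for the multipliers $(1,e+\xi,e+\omega)$. It consists of (15), the equation fixing the entry 0, and the $n$ equations with coefficients $\mu,\nu$. Its inverse matrix has norm $n^{O(1)}$. Indeed, an arbitrary right-hand side in (15) can be removed by subtracting that right-hand side from the entries on $N$. The entry 0 can then be removed by subtracting a multiple of $\zeta$, and Lemma 1 bounds what remains. Hence coefficients rounded to a suitable accuracy $n^{-O(1)}$ give the multipliers to the accuracy required in (b).

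A Newton step or a long step thus costs $O(n^3)$ operations, and Gaussian elimination keeps bit lengths polynomial (Edmonds [8]). There are $O(n^5)$ rounds, each with $O(n^3\log n)$ Newton steps. The total is $O(n^{11}\log n)$. $\square$

## 6 Specific conditions

We now give explicit conditions that supply $p$ and $w$.

**Theorem 3** *The following problems can be solved in strongly polynomial time:*

(i) *Eq.* (1) *with $A$ nonsingular and $\sigma_{\max}(A^{-1}B)^k\,\|A^{-1}B\|_\infty<1$, for any fixed integer $k\ge1$;*

(ii) *Eq.* (1) *with $A$ nonsingular and $\varrho(|A^{-1}B|)<1$;*

(iii) *the linear complementarity problem $z=My+r$, $y,z\ge0$, $y^Tz=0$, with $\|I-M\|_{p,w}<1$, where $w$ is given and $p$ is fixed as in Theorem 2.*

*Proof* (i) For $p=2+2/k$, the Riesz–Thorin theorem gives $\|C\|_p^{k+1}\le\|C\|_2^k\|C\|_\infty<1$.

(ii) The vectors $v=(I-|C|)^{-1}e$ and $\pi=(I-|C|^T)^{-1}e$ are positive. Since $|C|v\le v$, Hölder's inequality gives

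$$|(Cx)_i|^3\le v_i^2\sum_j|C_{ij}|\,|x_j|^3/v_j^2 .$$

Multiply by $w_i=\pi_i/v_i^2$, sum over $i$, and use $|C|^T\pi<\pi$. This shows that $\|C\|_{3,w}<1$.

(iii) With $x=y-z$, the problem is equivalent to $(I+M)x-(I-M)|x|=-2r$. If $\gamma=\|I-M\|_{p,w}$, then $\|(I+M)^{-1}(I-M)\|_{p,w}\le\gamma/(2-\gamma)<1$. $\square$

The hypothesis of Theorem 2 can hold when (ii) fails by a large factor. Let $C$ be a Hadamard matrix of order $n$ multiplied by $\gamma n^{-\max\{1/p,1/q\}}$, where $0<\gamma<1$. Interpolation gives $\|C\|_p\le\gamma$, whereas $\varrho(|C|)=\gamma n^{\min\{1/p,1/q\}}$.

## 7 Comparison with the Euclidean condition

When the weights are free, $p=2$ gives the weakest of the conditions (3). To see this standard fact, suppose that $W-C^TWC$ is not positive definite for any positive diagonal $W$. Separation yields a nonzero positive semidefinite $X$ with $\operatorname{diag}(CXC^T)\ge\operatorname{diag}X$. A centred Gaussian vector $x$ with covariance $X$ then satisfies $\mathbb E\|Cx\|_{p,w}^p\ge\mathbb E\|x\|_{p,w}^p$, which excludes (3) for all finite $p$ and all $w$.

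The larger Euclidean class does not have the structure found in Sect. 4. We show this by adapting the linear programs of Allamigeon, Benchimol, Gaubert and Joswig [1].

**Theorem 4** *Let $p=2$, $r\ge2$ and $n=5r-1$, and fix any value for the additive term in* (8). *There is an equation* (2) *with $\sigma_{\max}(C)<1$ whose path requires more than $2^{r-2}$ intervals for* (8) *to hold, even if arbitrary vectors $\alpha$ are allowed.*

*Proof* For large $R$, minimize $\xi_1$ over $\xi\in\mathbb R^{2r}$ subject to $\xi\ge0$, $\xi_1\le R^2$, $\xi_2\le R$ and

$$\xi_{2j+1}\le R\xi_{2j-1},\quad\xi_{2j+1}\le R\xi_{2j},\quad\xi_{2j+2}\le R^{1-2^{-j}}(\xi_{2j-1}+\xi_{2j})\qquad(1\le j<r).$$

The feasible set is bounded and has strictly feasible points, and $\xi=0$ is optimal. The primal-dual central path is given by $z=My+f$, $y,z>0$, $y_kz_k=t^2$. Here $M$ is skew-symmetric of order $n$, and $\xi$ is a part of $y$.

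Let $t^2=R^\lambda$ with $0\le\lambda\le2$. The feasible points with $\xi_1\le t^2$ have a greatest element $\bar\xi$. It is obtained from $\bar\xi_1=t^2$, $\bar\xi_2=R$ by taking each later entry as large as the constraints allow.

The central point $\xi$ has duality gap $nt^2$. So $\xi/n$ is feasible with first entry at most $t^2$, which gives $\xi\le n\bar\xi$. The gap between $\bar\xi$ and the central dual solution is at most $(n+1)t^2$ and at least $\sum_i\bar\xi_it^2/\xi_i$. This gives $\bar\xi\le(n+1)\xi$.

It follows that $\log_R(\xi_{2j-1}/\xi_{2j})\to D_j(\lambda)$ as $R\to\infty$, where

$$D_1=\lambda-1,\qquad D_{j+1}=2^{-j}-|D_j| .$$

The function $D_r$ has slopes $+1$ and $-1$ alternately on $2^{r-1}$ equal subintervals of $[0,2]$. As a function of $s$, therefore, $\log(\xi_{2r-1}/\xi_{2r})$ has alternating average slopes $\pm2+o(1)$ on $2^{r-1}$ consecutive intervals whose lengths tend to infinity. For large $R$, (8) cannot hold on the union of two adjacent ones. So at least $2^{r-2}$ cuts are needed.

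Finally, replace $M$ by $M_\varepsilon=M+\varepsilon I$ with $\varepsilon>0$, and put

$$C=(I+M_\varepsilon)^{-1}(I-M_\varepsilon),\qquad a=-2(I+M_\varepsilon)^{-1}f .$$

Then $\sigma_{\max}(C)<1$ and $\mathcal A=\{(y,z):z=M_\varepsilon y+f\}$. The argument above used strict inequalities at finitely many central points. By the implicit function theorem, they persist for small $\varepsilon$. $\square$

## 8 Conclusion

For fixed rational $p\in(1,\infty)$, $p\ne2$, and given weights, the contraction condition that guarantees unique solvability of an absolute value equation also yields its exact solution in strongly polynomial time. We have not optimized the exponent and make no claim of practical efficiency. The algorithm assumes (3) and does not verify it.

Theorem 4 shows that $p=2$ is the only exponent in $(1,\infty)$ for which the bound on the number of pieces fails. It concerns this path and is not a lower bound for other algorithms. We leave open whether Theorem 2 remains true when suitable weights exist but are not supplied.

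## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140–178 (2018)
2. Allamigeon, X., Dadush, D., Loho, G., Natura, B., Végh, L.A.: Interior point methods are not worse than simplex. In: Proc. 63rd IEEE Symposium on Foundations of Computer Science (2022)
3. Andô, T.: Contractive projections in $L_p$ spaces. Pacific J. Math. **17**, 391–405 (1966)
4. Caccetta, L., Qu, B., Zhou, G.: A globally and quadratically convergent method for absolute value equations. Comput. Optim. Appl. **48**, 45–58 (2011)
5. Chen, C., Xia, Y.: Linear flip complexity of the Gauss–Southwell rule for absolute value equations. arXiv:2609.12763 (2026)
6. Dadush, D., Koh, Z.K., Natura, B., Olver, N., Végh, L.A.: Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time. arXiv:2610.26073 (2026)
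7. Daskalakis, C., Farina, G., Zhang, B.H.: Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863 (2026)
8. Edmonds, J.: Systems of distinct representatives and linear algebra. J. Res. Nat. Bur. Standards **71B**, 241–245 (1967)
9. Fan, C., Kim, J.: Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. arXiv:2612.20066 (2026)
10. Griewank, A., Bernt, J.-U., Radons, M., Streubel, T.: Solving piecewise linear systems in abs-normal form. Linear Algebra Appl. **471**, 500–530 (2015). arXiv:1701.00753
11. Hladík, M., Moosaei, H., Hashemi, F., Ketabchi, S., Pardalos, P.M.: An overview of absolute value equations: from theory to solution methods and challenges. arXiv:2404.06319 (2024)
12. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A unified approach to interior point algorithms for linear complementarity problems. Springer, Berlin (1991)
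13. Mangasarian, O.L., Meyer, R.R.: Absolute value equations. Linear Algebra Appl. **419**, 359–367 (2006)
14. Marcinkiewicz, J., Zygmund, A.: Quelques inégalités pour les opérations linéaires. Fund. Math. **32**, 115–121 (1939)
15. Nesterov, Yu., Nemirovskii, A.: Interior-point polynomial algorithms in convex programming. SIAM, Philadelphia (1994)
16. Radons, M.: Direct solution of piecewise linear systems. Theor. Comput. Sci. **626**, 97–109 (2016). arXiv:1611.09643
17. Radons, M., Rump, S.M.: Convergence results for some piecewise linear solvers. Optim. Lett. **16**, 1663–1673 (2022). arXiv:2012.02520
18. Rohn, J., Hooshyarbakhsh, V., Farhadsefat, R.: An iterative method for solving absolute value equations and sufficient conditions for unique solvability. Optim. Lett. **8**, 35–44 (2014)
19. Vavasis, S.A., Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. **74**, 79–120 (1996)
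20. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. Preprint, arXiv:2612.15390 (2026)
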